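\documentclass[a4paper]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{{\rm E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{A deterministic polynomial-time approximation scheme for the expected length of certain random shortest paths and application to reliability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mean time that an aging system takes to reach an unacceptable state can be modelled as the expected length of a shortest path with independent arc lengths. For every fixed $\eps>0$, we compute a lower bound within a factor $1-\eps$ of this expectation, deterministically and in polynomial time. The lengths are Weibull with shapes in $[1,2]$, and one of two conditions is assumed. Either each location parameter is at least a fixed fraction of the corresponding scale, in which case the directed graph and the scales are arbitrary, or the out-degrees and the ratios between mean lengths are bounded. The method also gives a deterministic approximation scheme for the expected duration of any PERT network whose activity times are beta distributed, with arbitrary nonnegative ranges and parameters in a fixed interval $[1,R]$. The degree of the polynomial grows very quickly with $1/\eps$.
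\end{abstract}

\end{frontmatter}

\section{Introduction and motivations}

A system that can deteriorate along many routes is naturally described by a graph, and its life length by a random shortest path. This section explains what a maintenance planner needs to know about this length, and how much of it can be computed with certainty.

\subsection{Problem statement}

Let $\mathcal G=(V,E)$ be a finite directed graph whose vertices are degradation states. The system is new in state $s$ and unacceptable in a state $t\neq s$, which can be reached from $s$. For $x\in\mathbb R^E$, let $z(x)$ be the minimum of $\sum_{e\in P}x_e$ over the simple paths $P$ from $s$ to $t$. The transition times $c_e$ are independent, and the life length is $z(c)$.

Chr\'etien and Corset \cite{CC} studied this model for acyclic graphs and Weibull times with shapes in $[1,2]$. They looked for a computable lower bound on $\E[z(c)]$, to be used in scheduling inspections. Their bound involves the probabilities that given bases of a linear program are optimal, and it comes with no guarantee of accuracy. They also observed that, for exponential times, the upper bound of Dyer, Frieze and McDiarmid \cite{DFM} reduces to the trivial bound $z(\E[c])$.

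\subsection{Inspection times and shortest paths}

Simulation estimates $\E[z(c)]$ efficiently for the laws considered here, but its answer may be wrong. Bounds that hold with certainty have a long history. They include Fulkerson's bound for longest paths in PERT networks \cite{Ful} and the resistance bound of Lyons, Pemantle and Peres \cite{LPP}, extended by Lov\'asz \cite{Lov}. These bounds cannot be tuned to a prescribed accuracy. Exact evaluation of the expected longest path is \#P-hard, already for two-valued lengths \cite{Hag}. The algorithm of Ando \cite{Ando} for path length distributions needs bounded treewidth to run in polynomial time, and the recent approximation scheme for two-terminal reliability \cite{FFG} is randomized.

We obtain any fixed accuracy in deterministic polynomial time, on graphs of arbitrary structure, in the following cases.
\begin{itemize}
\item Each length is uniform on $q$ values, where $q$ is a fixed power of two, and the values on a given arc are within a fixed factor of each other. Different arcs may have unrelated magnitudes (Theorem \ref{main}).
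\item The lengths are Weibull and satisfy one of the two conditions in the abstract. We then obtain a lower bound on the mean life length and an approximation of the survival function (Theorem \ref{weib}).
\item The graph is acyclic, the lengths are beta distributed with parameters in a fixed interval $[1,R]$, and the longest path is wanted (Corollary \ref{pert}).
\end{itemize}
We know of no earlier deterministic polynomial-time approximation scheme for these problems.

The proof cuts a shortest path into blocks with logarithmically many random arcs. Section \ref{sec2} treats a block as a random linear program. It shows how to fix the short arcs at values that are typical for all the blocks at once, while the long arcs remain random. Section \ref{sec3} applies this scale by scale, with errors that add up to a small multiple of the path length. Section \ref{sec4} returns to reliability.

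\section{Random linear programs}
\label{sec2}

Fix a power of two $q\geq2$ and write $[q]=\{1,\ldots,q\}$. We write $\log$ for the base 2 logarithm. The letters $C,C',C_0,C_1$ denote constants that depend only on $q$.

Let $E$ be a set of at most $n$ coordinates, with $n\geq16$. Coordinate $e$ has cost $g_e(\omega_e)$, where $g_e$ is nondecreasing on $[q]$ and the $\omega_e$ are independent and uniform. A \emph{program} is a nonempty family $\mathcal P$ of subsets of $E$, and its value is
\[
f(\omega)=\min_{P\in\mathcal P}\sum_{e\in P}g_e(\omega_e).
\]
This is the value of a linear program over the convex hull of the incidence vectors of $\mathcal P$. An \emph{oracle} returns a minimizer for a given $\omega$.

Each coordinate is declared fixed or random. A fixed coordinate has constant cost. A random coordinate has a \emph{scale} $\mu_e$, an integer power of 4 with $g_e(q)-g_e(1)\leq\mu_e$. The program has \emph{profile} $k=(k_\mu)$ if, for every $\mu$, each member contains at most $k_\mu$ random coordinates of scale $\mu$.

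The closest earlier result in method is Meka's approximation scheme for the expected supremum of a Gaussian process over an explicitly listed set \cite{Meka}, which followed the constant-factor algorithm of \cite{DLP}. We borrow his plan of reducing the dimension and then enumerating. Here the costs are not Gaussian and the members are too numerous to list. Shortening the list is akin to DNF sparsification \cite{GMR,LWZ}, and we do it with the spread lemma of \cite{ALWZ,FKNP}.

We use Talagrand's convex distance inequality in the following standard form.

\begin{thm}[\cite{Tal}]
\label{tal}
Let $F$ be a function of independent variables. Suppose that for every $x$ there are $\alpha_i(x)\geq0$ with $\sum_i\alpha_i(x)^2\leq A$ and $F(y)\leq F(x)+\sum_i\alpha_i(x)1_{\{x_i\neq y_i\}}$ for all $y$. Then $F$ deviates from its median by $u$ or more with probability at most $4e^{-u^2/4A}$. Consequently $\E[e^{u(F-\E[F])}]\leq e^{Cu^2A}$ for all real $u$.
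\end{thm}

The theorem applies to the value of a program whose scales sum to at most $A$ on each member and are all at most 1. Indeed, take $\alpha_e=\mu_e$ on the random coordinates of a minimizer, and zero elsewhere.

The next lemma is a form of the spread lemma. The planting argument is that of \cite{MNSZ}.

\begin{lem}
\label{spread}
Let $D$ be a random subset of a finite set, with $|D|\leq k$ and $\Pr(S\subset D)\leq p^{|S|}$ for every $S$. Let $X$ contain each element independently with probability $r>p$. Then $D$ and $X$ can be coupled so that $\E|D\setminus X|\leq k/\log(r/p)$.
\end{lem}
{\bf Proof}. Let $\nu$ be the law of $D$. Take $D$ and $X$ independent and put $Y=D\cup X$. The law of $Y$ has density $Q(y)=\sum_{d\subset y}\nu(d)r^{-|d|}$ with respect to the law of $X$. Given $Y$, draw an independent $D'$, equal to $d\subset Y$ with probability $\nu(d)r^{-|d|}/Q(Y)$. This is the conditional law of $D$ given $Y$, so $D'$ has law $\nu$. Moreover $D'\setminus X\subset D\cap D'$. Summing over the values of $Y$ gives
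\[
\E\big[Q(Y)(r/p)^{|D\cap D'|}\big]=\sum_{d,d'}\nu(d)\nu(d')p^{-|d\cap d'|}
\leq\sum_d\nu(d)\sum_{S\subset d}p^{-|S|}\Pr(S\subset D)\leq2^k.
\]
The quantity $\E[\log Q(Y)]$ is a relative entropy, hence nonnegative. Jensen's inequality gives $\log(r/p)\,\E|D\cap D'|\leq k$, so $(D',X)$ is the required coupling. \hfill$\Box$

We now construct a small set of cost vectors on which programs can be compared.

\begin{defi}
\label{tests}
Fix a profile $k$ and, for each scale $\mu$, a power of two $a_\mu\geq2$, called its precision. Put $M_\mu=4qa_\mu2^{a_\mu}$. For each scale with $k_\mu\geq1$, let $(Y_e)$ be a random vector with entries in $[M_\mu]$, indexed by the random coordinates of that scale. We require every pattern on $j\leq2k_\mu$ coordinates to have probability between $\frac12M_\mu^{-j}$ and $\frac32M_\mu^{-j}$. Different scales are independent. Put $W_e=\min\{Y_e,q\}$, and $W_e=q$ on the scales with $k_\mu=0$. The \emph{test set} $\mathcal W$ is the set of possible values of $W$.
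\end{defi}

By \cite{NN,AGHP}, one can construct $N$ bits, any $j$ of which take each pattern with probability within $\delta$ of $2^{-j}$, for all $j\leq k$, on a sample space of size $(k\log N/\delta)^{O(1)}$. The construction takes time polynomial in $N$ and in that size. We use it for the binary digits of the $Y_e$, and obtain
\begin{equation}
\label{size}
\log|\mathcal W|\leq C\sum_{\mu:\,k_\mu\geq1}(k_\mu a_\mu+\log\log n).
\end{equation}

Let $X$ contain each random coordinate $e$ independently with probability $1/a_{\mu_e}$, independently of $\omega$. Write $\omega^X$ for $\omega$ with its entries in $X$ reset to 1. The next lemma says that an inequality on the test set extends to every cost vector, after this small perturbation.

\begin{lem}
\label{transfer}
a. Let $f_1,f_2$ be the values of two programs of profile $k$, with the same random coordinates and scales. If $f_1\leq f_2+\Delta$ on $\mathcal W$, then for every $\omega$,
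\[
\E_X[f_1(\omega^X)]\leq f_2(\omega)+\Delta+\sum_\mu k_\mu\mu/a_\mu .
\]
b. For any program and uniform $\omega$, the mean $\E[f(\omega)]$ is at most the expected value of the program at $\omega^X$ after $q\mu_e/a_{\mu_e}$ has been added to the cost of each random coordinate.
\end{lem}
{\bf Proof}. a. Let $S$ be the set of random coordinates of a minimizer for $f_2(\omega)$. Condition $Y$ on $Y_S=\omega_S$. Then $f_2(W)\leq f_2(\omega)$, so $f_1(W)\leq f_2(\omega)+\Delta$. The scales remain independent, and we replace $W$ by $\omega^X$ one scale at a time.

Fix a scale $\mu$ and the entries on all other scales. Let $P$ be a minimizer for $f_1$ at the current vector. Let $D$ be the set of $e\in P\setminus S$ of scale $\mu$ with $W_e<q$. Then $|D|\leq k_\mu$, and for nonempty $S'$,
\[
\Pr(S'\subset D)\leq3(q/M_\mu)^{|S'|}\leq(2^{-a_\mu}/a_\mu)^{|S'|}.
\]
By Lemma \ref{spread}, we can couple $W$ and $X$ on this scale so that $\E|D\setminus X|\leq k_\mu/a_\mu$. For every $e\in P$ of scale $\mu$ outside $D\setminus X$, we have $\omega^X_e\leq W_e$. The replacement therefore raises the expected value by at most $k_\mu\mu/a_\mu$.

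b. The entries $\omega_e$ and $\omega_e^X$ can differ only when $\omega_e^X=1$, an event of probability at least $1/q$. Hence $\Pr(\omega_e\neq\omega_e^X\mid\omega^X)\leq q/a_{\mu_e}$. Evaluate at $\omega$ a minimizer of the modified program, and condition on $\omega^X$. \hfill$\Box$

For explicitly listed programs, the number of independent variables can be reduced by giving the same $\omega_e$ to all coordinates of the same colour. The interpolation below is a discrete counterpart of the one used for the Sudakov--Fernique inequality \cite{Cha}.

\begin{lem}
\label{colour}
Fix $\eps'>0$. Let $\mathcal P_1,\ldots,\mathcal P_N$ be explicitly listed programs whose scales are at most 1. Let $K_i\geq1$ be an integer that bounds $\log N$, $\log|\mathcal P_i|$ and the number of random coordinates in each member of $\mathcal P_i$. Let $A_i$ bound the sum of the scales in each member. One can compute in polynomial time a colouring $h$ of the random coordinates with $O_{\eps'}(\max_iK_i)$ colours and the following property. Let $\xi$ assign independent uniform elements of $[q]$ to the colours. Then, for every $i$ and all cost functions with the given scales, the value $F$ of $\mathcal P_i$ satisfies
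\[
\E\big[e^{u(F(\xi\circ h)-\E[F(\omega)])}\big]\leq e^{|u|\eps'K_i+Cu^2A_i},\qquad u\in\mathbb R.
\]
\end{lem}
{\bf Proof}. Use $2J\max_iK_i$ colours, where the integer $J$ will depend only on $\eps'$. For each pair $P,P'\in\mathcal P_i$, let $U$ be the set of random coordinates in $P\cup P'$. Given a partial colouring, let $v_U$ be the number of uncoloured elements of $U$. Let $x_U$ be the number of coloured elements of $U$ minus the number of colours they use. The potential
\[
\sum_i2^{-5K_i}\sum_{P,P'\in\mathcal P_i}J^{x_U}2^{v_U}
\]
is initially at most $\sum_i2^{-K_i}\leq1$. Giving the next coordinate a uniform colour increases a given $x_U$ with probability at most $1/J$, so it does not increase the expected potential. We choose a colour that does not increase the potential. At the end, $x_U\leq\delta K_i$ for every pair, where $\delta=5/\log J$.

Fix $i$ and write $K=K_i$. In each member $P$, replace by $g_e(1)$ the cost of every coordinate $e$ that shares its colour with another coordinate of $P$. The resulting value $\tilde F$ satisfies $\tilde F\leq F\leq\tilde F+2\delta K$. Each member now uses at most one coordinate of each colour. Two members use distinct coordinates of the same colour for at most $\delta K$ colours. Theorem \ref{tal} applies to $\xi\mapsto\tilde F(\xi\circ h)$ with the constant $A_i$, so it remains to compare the means.

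Let $\beta>0$ and let $Q$ be the sum over members of $e^{-\beta\,\text{cost}}$, with the modified costs. Then $\tilde F-K/\beta\leq-\beta^{-1}\ln Q\leq\tilde F$. Declare each colour \emph{tied} independently with probability $r$. The coordinates of a tied colour share one uniform value, and those of an untied colour have independent values. Put $\phi(r)=\E[\ln Q]$. Then $\phi'(r)$ is the sum over colours $b$ of the expected change in $\ln Q$ when $b$ goes from untied to tied.

Condition on the colours other than $b$. Let $Q_b$ be the value of $Q$ when all coordinates of colour $b$ equal 1, and let $w_e$ be the fraction of $Q_b$ contributed by the members that use $e$. With sums over the coordinates of colour $b$,
\[
Q=Q_b\Big(1-\sum_eu_e\Big),\qquad u_e=w_e\big(1-e^{-\beta(g_e(\omega_e)-g_e(1))}\big),\qquad 1-\sum_eu_e\geq e^{-\beta}.
\]
The inequalities $1-\sum u_e\leq\prod(1-u_e)\leq1-\sum u_e+\sum_{e\neq e'}u_eu_{e'}$ give
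\[
0\leq\sum_e\ln(1-u_e)-\ln\Big(1-\sum_eu_e\Big)\leq e^\beta\sum_{e\neq e'}w_ew_{e'}.
\]
The first sum has the same expectation whether or not $b$ is tied. The contribution of $b$ is thus at most $e^\beta\sum_{e\neq e'}w_ew_{e'}$ in absolute value.

Draw two members independently, with probabilities proportional to their terms in $Q$. Each of them uses $e$ with probability at least $e^{-\beta}w_e$. Hence $|\phi'(r)|$ is at most $e^{3\beta}$ times the expected number of colours in which they use distinct coordinates. This gives $|\phi'(r)|\leq e^{3\beta}\delta K$.

Altogether, $F(\xi\circ h)-\E[F(\omega)]$ differs from the centred variable $\tilde F(\xi\circ h)-\E[\tilde F(\xi\circ h)]$ by at most $(4\delta+1/\beta+e^{3\beta}\delta/\beta)K$. Take $\beta=2/\eps'$, and then $J$ large. \hfill$\Box$

We now combine the two reductions. Fix $H\geq1$ and a power $\eps<1$ of 4, and suppose that all scales are at least $1/H$. Call a random coordinate \emph{small} if its scale is at most 1, and \emph{large} otherwise. Consider $N$ programs with common costs, each given by a profile and an oracle. Let $\kappa\geq\max\{\log N,(\log\log n)^2\}$ be an integer. For each program, put
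\begin{equation}
\label{ABT}
A=\sum_{\mu\leq1}k_\mu\mu,\qquad B=\sum_{\mu>1}k_\mu\sqrt\mu,\qquad T=\eps A+\frac{B+\kappa}{\eps}.
\end{equation}
Let $\mathcal W$ be its test set on the large coordinates, with precisions $a_\mu=\sqrt\mu$. Write $f(\sigma,W)$ for its value when the small coordinates equal $\sigma$ and the large ones equal $W$. Let $\bar f(W)$ be the mean of $f(\sigma,W)$ over uniform $\sigma$. We call $\sigma$ \emph{typical} if
\[
|f(\sigma,W)-\bar f(W)|\leq C_0T
\]
for each of the $N$ programs and every $W$ in its test set.

\begin{prop}
\label{freeze}
For a suitable $C_0$, depending only on $q$, the following hold.

a. A uniform $\sigma$ is typical with probability at least $1-2^{-\kappa}$.

b. A typical $\sigma$ can be found deterministically with $2^{O(\max(A+B)+\kappa)}n^{O(1)}$ arithmetic operations and oracle calls. The implied constants depend on $q$, $\eps$ and $H$.
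\end{prop}
{\bf Proof}. If the profile involves $j\geq1$ large scales, then $B\geq2^j$. Thus (\ref{size}) gives $\log|\mathcal W|\leq C(B+\kappa)\leq C\eps T$. Suppose that a random $\sigma$ satisfies
\begin{equation}
\label{mgf}
\E\big[e^{\eps|f(\sigma,W)-\bar f(W)|}\big]\leq e^{C\eps T}
\end{equation}
for every program and every $W\in\mathcal W$. Since $\eps T\geq\kappa\geq\log N$, Markov's inequality and a union bound show that all these deviations are at most $C'T$ with probability at least $1-2^{-\kappa}$.

a. For uniform $\sigma$, (\ref{mgf}) follows from Theorem \ref{tal}.

b. For each program, let $\mathcal W^0$ be its test set on the small coordinates, with all precisions equal to $q/\eps$. Call the oracle on every point of $\mathcal W^0\times\mathcal W$. Let $\mathcal P^0$ be the list of answers and $f^0$ its value.

Fix $W\in\mathcal W$ and drop it from the notation. We have $f^0=f$ on $\mathcal W^0$. Put $f^1(\sigma)=\E_X[f^0(\sigma^X)]$. Lemma \ref{transfer} gives, for every $\sigma$,
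\[
f^1(\sigma)-\eps A\leq f(\sigma)\leq f^0(\sigma),\qquad \bar f^0\leq\bar f^1+\eps A,
\]
where bars denote means over uniform $\sigma$. It follows that
\begin{equation}
\label{sand}
f^1(\sigma)-\bar f^1-2\eps A\leq f(\sigma)-\bar f\leq f^0(\sigma)-\bar f^0+2\eps A .
\end{equation}

A member has at most $HA$ small coordinates. By (\ref{size}), the lists $\mathcal P^0$ satisfy the hypotheses of Lemma \ref{colour} with $K\leq D(A+B+\kappa)$, where $D$ depends only on $q$, $\eps$ and $H$. Apply that lemma with $\eps'=\eps/D$, so that $\eps'K\leq T$, and let $h$ be the colouring.

The conclusion of the lemma holds for $f^0$. It also holds for $\sigma\mapsto f^0(\sigma^X)$ for each fixed $X$, because resetting entries only changes the cost functions. By Jensen's inequality it holds for $f^1$. Together with (\ref{sand}), this proves (\ref{mgf}) for $\sigma=\xi\circ h$.

There are $2^{O(\max K)}$ values of $\xi$, and we enumerate them. We compute the average $\hat f(W)$ of $f(\xi\circ h,W)$, which is within $CT$ of $\bar f(W)$ by (\ref{mgf}) and Jensen's inequality. We then choose $\xi$ to minimize the largest ratio $|f(\xi\circ h,W)-\hat f(W)|/T$ over all programs and tests. By the first paragraph, the minimum is at most $C'+C$. The chosen $\xi\circ h$ is typical with $C_0=C'+2C$. \hfill$\Box$

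\section{Random shortest paths}
\label{sec3}

Our main result is the following.

\begin{thm}
\label{main}
Fix a power of two $q\geq2$ and numbers $\eps>0$, $R\geq1$. Let the lengths $c_e$ be independent, each uniform on a given list of rationals $g_e(1)\leq\cdots\leq g_e(q)$. In each of the following cases, a deterministic algorithm computes the stated number $Z$ in time polynomial in the size of the input.

a. If $\mathcal G$ is acyclic, with lengths of any sign, then $|Z-\E[z(c)]|\leq\eps\Lambda$. Here $\Lambda$ is the largest value of $\sum_{e\in P}(g_e(q)-g_e(1))$ over the paths from $s$ to $t$.

b. If $\mathcal G$ is arbitrary and $0\leq g_e(1)\leq g_e(q)\leq Rg_e(1)$ for all $e$, then
\[
(1-\eps)\E[z(c)]\leq Z\leq\E[z(c)].
\]
\end{thm}

Part b also covers undirected edges. Replace an edge $uv$ by a new arc $u'v'$ of the same length, with arcs of length zero from $u$ and $v$ to $u'$, and from $v'$ to $u$ and $v$.

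\subsection{Linear programming formulation}

Let $\mu_e$ be the least power of 4 that is at least $g_e(q)-g_e(1)$, and put $\mu_e=0$ for a constant length. Write $\mu(P)=\sum_{e\in P}\mu_e$. Consider the box of vectors $x$ with $g_e(1)\leq x_e\leq g_e(q)+\mu_e$. No cycle is negative for such an $x$. We first rescale so that
\begin{equation}
\label{H}
\text{for every $x$ in the box, some shortest $s$--$t$ path has }\mu(P)\leq1.
\end{equation}
In case a, every $s$--$t$ path has $\mu(P)\leq4\Lambda$. In case b, let $\zeta\leq\E[z(c)]$ be the distance for the lengths $g_e(1)$. We have $\mu_e\leq4Rg_e(1)$ and $x_e\leq5Rg_e(1)$, so every shortest path has $\mu(P)\leq20R^2\zeta$. If $\Lambda$, respectively $\zeta$, is zero, then $z(c)$ is constant. Otherwise we divide all lengths by the least power of 4 above the relevant bound.

It now suffices to approximate $\E[z(c)]$ within $C\sqrt\eps$ under (\ref{H}), where $\eps$ is an arbitrarily small power of 4. Subtracting the error then gives the lower bound in case b. Note that (\ref{H}) implies, for $x,x'$ in the box,
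\begin{equation}
\label{lip}
|x_e-x'_e|\leq\theta\mu_e\text{ for all }e\quad\Longrightarrow\quad|z(x)-z(x')|\leq\theta .
\end{equation}
Let $n$ be a power of two bounding the input size. By padding, we assume that $n$ is large in terms of $q$ and $\eps$.

Next we create gaps between the scales. For $b\in\mathbb Z$, call $(\eps^{4b+4},\eps^{4b}]$ the $b$th band. For a residue $\rho$ modulo $1/\eps$, fix at $g_e(q)$ the length of every arc whose scale lies in a band $b\equiv\rho$. Let $z_\rho$ be the resulting distance. Then $z_\rho\geq z(c)$, and by (\ref{H}) the average of $z_\rho$ over $\rho$ is at most $z(c)+\eps$. Therefore
\begin{equation}
\label{gap}
\E[z(c)]\leq\min_\rho\E[z_\rho]\leq\E[z(c)]+\eps .
\end{equation}

We fix $\rho$ from now on. The remaining random arcs form \emph{groups}, one for each run of consecutive unfixed bands that contains a scale. Scales in the same group differ by a factor at most $H=\eps^{-4/\eps}$. Scales in different groups differ by a factor at least $\eps^{-4}$. We shall fix the groups in increasing order of scale.

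Suppose that the lower groups have been fixed at values in the box. Let $\mu_0$ be the largest scale of the current group, and assume that $\mu_0\leq(\log n)^{-1/3}$. In units of $\mu_0$, the arcs of the current group are small in the sense of Section \ref{sec2}, and those of the higher groups are large. Define the \emph{size} of a profile as $A+B$, with the notation (\ref{ABT}) in these units. The size of a path is that of its exact profile. Put $L=3\eps^{-2}\log n$.

For vertices $u\neq v$ and a profile $k$ of size at most $L$, consider the family of simple paths from $u$ to $v$ with at most $k_\mu$ random arcs of each scale $\mu$. When it is nonempty, this family is a program. Such profiles involve only scales between $1/H$ and $L^2$, and their entries are at most $HL$. Their number is therefore $2^{O((\log\log n)^2)}$.

Each of these programs has a polynomial-time oracle. Find a shortest walk in the graph whose states record a vertex and the counts used so far, and then remove its cycles. Removing a cycle increases neither the length nor the counts.

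We apply Proposition \ref{freeze} in one of two ways.
\begin{itemize}
\item If $\mu_0\leq1/L$, we use all pairs $(u,v)$ and all these profiles, with $\kappa=3\log n=\eps^2L$.
\item If $\mu_0>1/L$, we use only the pair $(s,t)$ and all these profiles, with $\kappa=\lceil\log\log n\rceil^3$.
\end{itemize}
In both cases $\log N\leq\kappa$, and a typical $\sigma$ is found in polynomial time.

\subsection{Fixing one group of arcs}

A \emph{penalty} is a nonnegative function $\theta$ on the scales of the current and higher groups. It adds $\theta(\mu_e)\mu_e$ to the length of each arc $e$ in these groups. Let $z_\theta(\sigma,\omega)$ be the penalized distance when the small arcs take the values $\sigma$ and the large arcs take the values $\omega$. Let $Z_\theta(\sigma)$ be its mean over $\omega$, and let $Z_\theta$ be its mean over both variables. Define the penalty
\begin{equation}
\label{delta}
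\delta(\mu)=\begin{cases}C_1\eps&\text{on the current group},\\ C_1\eps^{-1}\sqrt{\mu_0/\mu}&\text{on the higher groups}.\end{cases}
\end{equation}

\begin{lem}
\label{stage}
For a suitable $C_1$, depending only on $q$, the following holds. If $\sigma$ is typical and $\theta+\delta\leq1$, then
\[
Z_\theta(\sigma)\leq Z_{\theta+\delta}+r\quad\text{and}\quad Z_\theta\leq Z_{\theta+\delta}(\sigma)+r,\qquad\text{where } r=C_1\mu_0\kappa/\eps+2^{-\kappa}.
\]
\end{lem}
{\bf Proof}. We show that any two typical $\sigma,\sigma'$ satisfy
\begin{equation}
\label{two}
Z_\theta(\sigma)\leq Z_{\theta+\delta}(\sigma')+C_1\mu_0\kappa/\eps .
\end{equation}
For arbitrary $\sigma,\sigma'$, (\ref{lip}) gives $Z_\theta(\sigma)\leq Z_{\theta+\delta}(\sigma')+1$. The lemma then follows by averaging over either variable and using Proposition \ref{freeze}.a.

Fix $\omega$, and let $P$ be a shortest path for $z_{\theta+\delta}(\sigma',\omega)$ with $\mu(P)\leq1$. Let $A(P)$ and $B(P)$ be the quantities (\ref{ABT}) for its exact profile.

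If $\mu_0>1/L$, then $P$ has size at most $\mu(P)/\mu_0<L$, and we regard it as one block. Otherwise, scan $P$ and start a new piece whenever the next arc would bring the size of the current piece above $L$. Each piece is either a block of size at most $L$ or a single large arc. Two consecutive pieces have total size greater than $L$, so there are at most $2(A(P)+B(P))/L+1$ pieces. In both cases, the sum of $T$ over the blocks is at most
\begin{equation}
\label{sumT}
3\eps A(P)+3B(P)/\eps+\kappa/\eps .
\end{equation}

Let $f$ be the value of the program given by the endpoints and the exact profile of a block, in units of $\mu_0$. Typicality gives $f(\sigma,\cdot)\leq f(\sigma',\cdot)+2C_0T$ on its test set. By Lemma \ref{transfer}.a, applied to the large arcs,
\[
\E_X[f(\sigma,\omega^X)]\leq f(\sigma',\omega)+2C_0T+B\leq f(\sigma',\omega)+(2C_0+1)T .
\]
The value $f(\sigma',\omega)$ is at most the unpenalized length of the block itself. The set $X$ contains a large arc $e$ with probability $\sqrt{\mu_0/\mu_e}$, so the same $X$ serves for all blocks.

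Replace each block by a minimizer for $f(\sigma,\omega^X)$. Keep the single large arcs, whose lengths can only decrease when $\omega$ becomes $\omega^X$. The result is a walk from $s$ to $t$. On each scale it has no more random arcs than $P$, counted with multiplicity, so every penalty charges it no more than it charges $P$. Its length bounds the distance from above, since there are no negative cycles.

Let $\pi$ be the penalty equal to $q\sqrt{\mu_0/\mu}$ on the higher groups and to zero on the current one. We have
\[
\mu_0A(P)=\sum_{e\in P\text{ small}}\mu_e,\qquad \mu_0B(P)=\sum_{e\in P\text{ large}}\mu_e\sqrt{\mu_0/\mu_e}.
\]
For $C_1$ large enough, the charge of $\delta$ on $P$ thus covers the charge of $\pi$ and the errors from the first two terms of (\ref{sumT}). Hence
\[
\E_X[z_{\theta+\pi}(\sigma,\omega^X)]\leq z_{\theta+\delta}(\sigma',\omega)+C_1\mu_0\kappa/\eps .
\]
Average over $\omega$. By Lemma \ref{transfer}.b, the left side is then at least $Z_\theta(\sigma)$. This proves (\ref{two}). \hfill$\Box$

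\subsection{The approximation scheme}

The largest scales are handled by a known pseudorandom generator.

\begin{thm}[\cite{DETT}]
\label{dett}
For $w\geq2$ and $\eps\leq1/4$, there is a polynomial-time generator of $N$ bits, with seed length $O(\log N+w\log w\log(1/\eps))$, such that the following holds. Every DNF formula whose terms have at most $w$ literals has the same probability, up to $\eps$, under the generator and under the uniform law.
\end{thm}

\noindent{\bf Proof of Theorem \ref{main}}. For each residue $\rho$, the algorithm goes through the groups $1,\ldots,J$ whose largest scale is at most $(\log n)^{-1/3}$, in increasing order. At stage $j$ it finds a typical $\sigma$ and fixes each arc of group $j$ at the length $g_e(\sigma_e)+\sqrt\eps\,\mu_e$. The graph does not change, and there are at most $n$ stages. The total time is therefore polynomial.

Let $\delta_j$ and $r_j$ be the quantities of Lemma \ref{stage} at stage $j$, with $\delta_j=0$ on the lower groups. The gaps between groups give, for every scale and for small $\eps$,
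\[
\sum_j\delta_j(\mu)\leq C_1\eps+C_1\eps^{-1}\cdot2\eps^2\leq\sqrt\eps .
\]
The values of $\mu_0$ at different stages are distinct powers of 4. The stages with $\mu_0\leq1/L$ have $r_j=C_1\eps L\mu_0+n^{-3}$, and these sum to at most $2C_1\eps+n^{-2}$. There are $O(\log\log n)$ other stages, and their $r_j$ sum to $o(1)$ because $\mu_0\leq(\log n)^{-1/3}$. Thus $\sum_jr_j\leq C\eps$.

Let $Z^j_\theta$ be the expected distance after stage $j$, with a penalty $\theta$ on the groups above $j$. In particular $Z^0_0=\E[z_\rho]$. Let $1_j$ be the indicator of the scales in group $j$. The first inequality of Lemma \ref{stage} reads
\[
Z^j_\theta\leq Z^{j-1}_{\theta+\sqrt\eps1_j+\delta_j}+r_j .
\]
Iterate from $j=J$ and $\theta=0$. The accumulated penalty is at most $2\sqrt\eps$, so (\ref{lip}) gives $Z^J_0\leq Z^0_0+C\sqrt\eps$.

For the other direction, let $\theta_j$ be the restriction of $\delta_1+\cdots+\delta_j$ to the groups above $j$. On group $j$ we have $\theta_{j-1}+\delta_j\leq\sqrt\eps$, which is absorbed by the term $\sqrt\eps\,\mu_e$ that the algorithm adds. The second inequality of Lemma \ref{stage} therefore gives
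\[
Z^{j-1}_{\theta_{j-1}}\leq Z^j_{\theta_j}+r_j .
\]
Iterating and using (\ref{lip}), we get $Z^0_0\leq Z^J_0+C\sqrt\eps$.

It remains to compute $Z^J_0$. Every arc that is still random has scale at least $(\log n)^{-1/3}/H$. By (\ref{H}), the distance is a minimum over paths with at most $H(\log n)^{1/3}$ random arcs. For every $u$, the event that it is at most $u$ is thus a DNF of width $O((\log n)^{1/3})$ in the binary digits of the $\omega_e$. By (\ref{lip}), the distance takes its values in an interval of length 1.

Integrating over $u$, Theorem \ref{dett} shows that the average of the distance over all seeds is within $\eps$ of $Z^J_0$. The seed length is $O(\log n)$, and each seed requires one shortest path computation. Taking the minimum over $\rho$ and using (\ref{gap}) completes the proof. \hfill$\Box$

\section{Application to reliability}
\label{sec4}

We now take independent transition times
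\begin{equation}
\label{wb}
c_e=\ell_e+\eta_eV_e,\qquad\Pr(V_e>x)=e^{-x^{\gamma_e}},\qquad\ell_e\geq0,\quad\eta_e>0,\quad\gamma_e\in[1,2],
\end{equation}
with rational parameters. The location $\ell_e$ is a period during which the transition cannot occur. The model of \cite{CC} has $\ell_e=0$. Put $m_e=\ell_e+\eta_e$, so that $0.88\,m_e\leq\E[c_e]\leq m_e$.

\subsection{Some properties of the Weibull distribution}

\begin{lem}
\label{disc}
Fix a rational $\theta\in(0,1)$. There are $q$ and $R$, depending only on $\theta$, for which one can compute in polynomial time independent lengths $c'_e$ as in Theorem \ref{main}.b such that, for all $u\in[0,\infty]$,
\[
\E[\min\{z(c),u\}]\leq\E[\min\{z(c'),u\}]\leq\E[\min\{z(c+\theta m),u\}].
\]
\end{lem}
{\bf Proof}. Put $x_0=1+\ln(2/\theta)$ and $\tilde c_e=\ell_e+\eta_e\min\{V_e,x_0\}$. Then $\E[c_e-\tilde c_e]\leq\eta_ee^{-x_0}\leq\theta m_e/2$. The quantile function of $\min\{V_e,x_0\}$ is uniformly continuous, jointly in its argument and in $\gamma_e\in[1,2]$. Approximate it from below by a rational step function with $q$ equal steps. For $q$ large, this gives a variable $c^-_e$, uniform on a list of $q$ values, with
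\[
\ell_e\leq c_e^-\leq\tilde c_e\leq c_e^-+\theta m_e/2 .
\]
Let $c'_e=c^-_e+\theta m_e$. Its values lie in $[\theta m_e,(x_0+1)m_e]$, and $c'_e\leq c_e+\theta m_e$. This proves the upper bound.

For the lower bound, we check that $\E[\min\{c_e,v\}]\leq\E[\min\{\tilde c_e+\theta m_e/2,v\}]$ for all $v$. If $v\leq\ell_e+\eta_ex_0+\theta m_e/2$, the inequality holds pointwise. For larger $v$, the right side equals $\E[\tilde c_e]+\theta m_e/2\geq\E[c_e]$. Since $\tilde c_e+\theta m_e/2\leq c'_e$, it follows that $c_e$ is smaller than $c'_e$ in the increasing concave order \cite[Chapter 4]{SS}. The function $\min\{z,u\}$ is nondecreasing and concave in each coordinate, so we may replace the coordinates one at a time. \hfill$\Box$

The next lemma concerns the effect of advancing every transition by a small fraction of its mean. Recall that $z$ is a minimum over simple paths, so it is defined for negative lengths too.

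\begin{lem}
\label{stable}
The condition
\begin{equation}
\label{crit}
\E[z(c-\theta_0m)]\geq0
\end{equation}
holds in each of the following cases.

a. $\ell_e\geq\alpha\eta_e$ for all $e$, where $\alpha>0$, with $\theta_0=\alpha/(1+\alpha)$.

b. All out-degrees are at most $d$ and $m_e\leq Rm_{e'}$ for all $e,e'$, with $\theta_0=1/(12dR)$.
\end{lem}
{\bf Proof}. a. All the lengths $c_e-\theta_0m_e$ are nonnegative.

b. We have $\Pr(c_e\leq y)\leq2y/m_e$ for all $y\geq0$. This needs checking only for $y<m_e/2$. In that range the probability is zero if $\ell_e\geq m_e/2$, and otherwise it is at most $(y/\eta_e)^{\gamma_e}\leq2y/m_e$. Hence $\E[e^{-uc_e}]\leq2/(um_e)$ for $u>0$.

With $u=12d/\min_em_e$, this gives $\E[e^{-u(c_e-\theta_0m_e)}]\leq1/(2d)$. At most $d^k$ simple paths with $k$ arcs leave $s$, so
\[
\E\big[e^{-uz(c-\theta_0m)}\big]\leq\sum_{k\geq1}2^{-k}=1 .
\]
Jensen's inequality gives (\ref{crit}). \hfill$\Box$

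\subsection{The lower bound}

\begin{thm}
\label{weib}
Fix $\eps,\theta_0\in(0,1)$. Consider any directed graph with transition times (\ref{wb}) satisfying (\ref{crit}), for instance under either condition of Lemma \ref{stable}. Write $z=z(c)$. The following numbers can be computed deterministically in polynomial time.

a. A number $Z$ with $(1-\eps)\E[z]\leq Z\leq\E[z]$.

b. For any given rational $u\geq0$, a number $p$ with
\[
\Pr(z>u+\eps\E[z])-\eps\leq p\leq\Pr(z>u)+\eps .
\]
\end{thm}
{\bf Proof}. a. The function $\phi(\theta)=\E[z(c+\theta m)]$ is concave and $\phi(-\theta_0)\geq0$. Hence $\phi(\theta)\leq(1+\theta/\theta_0)\phi(0)$ for $\theta>0$. By Lemma \ref{disc},
\[
\E[z]\leq\E[z(c')]\leq(1+\theta/\theta_0)\E[z].
\]
Take $\theta\leq\eps\theta_0/2$. Apply Theorem \ref{main}.b to $c'$ with accuracy $\eps/2$, and divide the result by $1+\eps/2$.

b. Put $\psi(u)=\E[\min\{z,u\}]$. By Lemma \ref{disc},
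\[
0\leq\E[\min\{z(c'),u\}]-\psi(u)\leq\phi(\theta)-\phi(0)\leq(\theta/\theta_0)\E[z].
\]
The variable $\min\{z(c'),u\}$ is the distance after adding an arc of constant length $u$ from $s$ to $t$. For small $\theta$, Theorem \ref{main}.b therefore computes $\psi(u)$ within $\eps^2\E[z]/4$.

Use part a to choose $h$ between $\eps\E[z]/2$ and $\eps\E[z]$. The quotient $(\psi(u+h)-\psi(u))/h$ lies between $\Pr(z>u+h)$ and $\Pr(z>u)$, and we know it within $\eps$. \hfill$\Box$

In particular, part b certifies that the system reaches state $t$ by an inspection at time $u$ with probability at most $1-p+\eps$.

For longest paths, no analogue of (\ref{crit}) is needed.

\begin{cor}
\label{pert}
Fix $\eps>0$ and $R\geq1$. Let $\mathcal G$ be acyclic, with independent lengths $a_e+(b_e-a_e)U_e$, where $0\leq a_e\leq b_e$ and $U_e$ has a beta law with both parameters in $[1,R]$. Suppose that all the data are rational. Then the expected length of the longest path from $s$ to $t$ can be computed within a factor $1\pm\eps$ in deterministic polynomial time.
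\end{cor}
{\bf Proof}. Let $\Lambda$ be the largest sum of the $b_e-a_e$ along a path from $s$ to $t$. Since $\E[U_e]\geq1/(R+1)$, the expectation sought is at least $\Lambda/(R+1)$. Put $\eps'=\eps/(2R+2)$.

The quantile functions of these beta laws are uniformly equicontinuous. For a fixed $q$, each $U_e$ can therefore be replaced by a variable that is uniform on $q$ rationals in $[0,1]$ and always within $\eps'$ of $U_e$. This changes the longest path by at most $\eps'\Lambda$. Change the signs of the lengths and apply Theorem \ref{main}.a with accuracy $\eps'$. \hfill$\Box$

\section{Conclusion and perspectives}

Under (\ref{crit}), the lower bound sought in \cite{CC} can be brought within any fixed percentage of the mean life length, in deterministic polynomial time. The result settles a question of complexity and is not yet a numerical method. The number of colours in Lemma \ref{colour} makes the degree of the polynomial an iterated exponential in $1/\eps$.

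The relative guarantee does not cover all Weibull networks with $\ell_e=0$. With unbounded degrees or widely different scales, a shortest path may consist of arcs far below their means, and (\ref{crit}) may fail. In that case, Lemma \ref{disc} and Theorem \ref{main} give only a number between $\E[z(c)]$ and $(1+\eps)\E[z(c+\eps m)]$. Removing (\ref{crit}) and obtaining a running time polynomial in $1/\eps$ are the two main problems left open.

\end{document}
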